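# Exponential Lower Bounds for Path Following in Extended Vertical and Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sznajder and Gowda formulated interior point schemes for extended horizontal and vertical LCPs with $k+1$ matrices of order $n$, and left their convergence aside. For $k=1$ and monotone data, path following takes polynomially many steps. We show that this fails for every $k\ge2$, even for data of polynomial length and matrices arbitrarily close to the identity. The bounds apply to methods whose steps are line segments in a wide neighborhood of the central path. The horizontal scheme can require $(k+1)^{n-2}$ steps with symmetric positive definite matrices. Under the column $\mathscr W$-property this is the worst case, up to a factor polynomial in the input length. The vertical scheme can require $2^{n-1}$ steps. For feasible methods, we give problems of both kinds that remain exponentially hard under every fixed weighting of the $n$ coordinates.

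## 1. INTRODUCTION

A pair $\{A,B\}$ of $n\times n$ matrices is *column monotone* if $Ax=By$ implies $x^Ty\ge0$. Sznajder and Gowda [18] proved that the horizontal LCP of such a pair is equivalent to a monotone LCP. Both problems are solved in polynomially many steps by following a central path [12, 20]. This paper asks what remains of that fact when the pair is replaced by three or more matrices.

Throughout, $k\ge2$. We write $\wedge$ for the componentwise minimum, $*$ for the componentwise product, $e$ for the vector of ones, and $x_{ij}$ for coordinate $j$ of a vector $x_i\in R^n$.

Given matrices $C_0,\dots,C_k$, a vector $q$, and positive vectors $d_1,\dots,d_{k-1}$, the *extended horizontal* LCP is

$$C_0x_0=q+\sum_{i=1}^kC_ix_i,\qquad x_0\wedge x_1=0,\qquad (d_i-x_i)\wedge x_{i+1}=0\quad(1\le i<k).$$

The *factors* at $X=(x_0,\dots,x_k)$ are the numbers $x_{ij}$ and $d_{ij}-x_{ij}$. The *products* and the *residual* are given by

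$$p_1=x_0*x_1,\qquad p_{i+1}=(d_i-x_i)*x_{i+1},\qquad r=q+\sum_{i=1}^kC_ix_i-C_0x_0. \tag{1}$$

Given matrices $M_i$ and vectors $b_i$, the *extended vertical* LCP is

$$(M_0x+b_0)\wedge\cdots\wedge(M_kx+b_k)=0 .$$

Here $X=(x,y_0,\dots,y_k)$, the factors are the $y_{ij}$, and

$$p=y_0*\cdots*y_k,\qquad r=(y_i-M_ix-b_i)_{i=0}^k. \tag{2}$$

In either problem, $X$ is *interior* if its factors are positive, and $g=g(X)$ denotes the largest product. The *central path* consists of the interior points with $r=0$ and all products equal.

The schemes of [18, Section 4.2], written out there for $k=2$, take Newton steps for (1) and (2). A *column (row) representative* takes each column (row) from one of the $k+1$ matrices, in the same position. The *column (row) $\mathscr W$-property* says that the determinants of these representatives have a common nonzero sign. It is shown in [18] that a weaker condition, the $\mathscr W_0$-property, makes the Newton steps well defined. The number of steps is not studied there. To count them, we use the following sets.

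DEFINITION 1. Let $\Gamma\ge2$ and $0<\omega\in R^n$.

(a) $\mathscr N(\Gamma)$ is the set of interior points at which every product is at least $g/\Gamma$ and $\|r\|_\infty\le\Gamma g$.

(b) $\mathscr N_\omega(\Gamma)$ is the set of interior points with $r=0$ at which the numbers $p_{ij}/\omega_j$ (in the vertical case, $p_j/\omega_j$) are all within a factor $\Gamma$ of one another.

A method whose steps stay in one of these sets traces a *polygon* in it, that is, a continuous path made of line segments, one for each step. A lower bound for all polygons holds for every choice of directions and step sizes.

This way of counting is due to Allamigeon, Benchimol, Gaubert, and Joswig [1]; see also [2]. Exponential bounds for linear programs appear in [1, 3, 9]. Those examples necessarily have exponentially long data, and the example of Deza, Nematollahi, and Terlaky [6] has exponentially many redundant constraints. For nonmonotone LCPs, the iteration bounds in [11, 13] depend on the handicap of the matrix, which E.-Nagy and Végh [7] reduce by rescaling. Extended vertical LCPs have also been treated by smoothing methods [17]. We know of no earlier iteration bounds for (1) or (2) under the $\mathscr W$-properties.

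Our examples have data of polynomial length. All their representatives are positive definite, and so have handicap zero, and any two representatives form a monotone pair.

In Section 3 we show that, under the appropriate $\mathscr W$-property, the central path can be followed with $(k+1)^n$ segments times a polynomial in the input length. In Section 4 we construct horizontal problems that need $(k+1)^{n-2}$ segments in $\mathscr N(\Gamma)$. Thus, in the worst case, following the path takes about as many steps as trying every column representative. For $k=2$ the example differs in just two matrix entries from the optimality system of a well conditioned convex quadratic program.

In Section 5 we construct vertical problems that need $2^{n-1}$ segments in $\mathscr N(\Gamma)$. For odd $n$ we also give a single problem that needs $2^{(n-3)/2}$ segments in $\mathscr N_\omega(\Gamma)$ for *every* $\omega$, including weights chosen with knowledge of the solution. Section 6 contains the horizontal counterpart. In each construction $\Gamma$ is fixed first, and it may be exponentially large.

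The examples rest on one observation. A single condition $xy\le\mu$ puts a coordinate within $\sqrt\mu$ of complementarity. When $k\ge2$, the distance can be of order $\mu^{1/3}$ in (2), or $\mu/d_{1j}$ in (1). Such a coordinate acts as a moving parameter while the others are almost complementary, so the central path imitates a parametric pivoting path. Making such paths long by repeated folding is a known device; see Klee and Minty [10], Gärtner, Jaggi, and Maria [8], and Mairal and Yu [14].

## 2. PRELIMINARIES

We collect the conventions and known facts that will be used.

1. In all constructions, $\Gamma\ge2$ and $1/\varepsilon\ge4n$ are arbitrary integers. Rational data are *short* if their binary length is bounded by a fixed polynomial in $n$, $k$, $\log(1/\varepsilon)$, and $\log\Gamma$. A matrix is *$\varepsilon$-close to $I$* if each entry differs from that of $I$ by at most $\varepsilon$.

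2. If all $k+1$ matrices are $\varepsilon$-close to $I$, every representative $K$ satisfies $\|K-I\|_2\le1/4$. Hence both $\mathscr W$-properties hold, and the problem has a unique solution [18, Theorems 2 and 3]. For two representatives we have $\|K^{-1}K'-I\|_2\le2/3$, so $\{K,K'\}$ is column monotone. The same is true of the transposes.

3. Let $\Theta_0,\dots,\Theta_k$ be nonnegative diagonal matrices with sum $I$. By multilinearity [18, (11)], $\det\sum C_i\Theta_i$ is a convex combination of the determinants of the column representatives. Under the column $\mathscr W$-property, $(\sum C_i\Theta_i)^{-1}$ is therefore uniformly bounded. For rational data of length $L$, Cramer's rule gives the bound $2^{L^{O(1)}}$. The same holds for $\sum\Theta_iM_i$ under the row $\mathscr W$-property.

4. A $C^1$ map of $R^n$ into itself whose Jacobian has a uniformly bounded inverse is bijective (Hadamard's theorem; see [16]).

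5. A system of $N$ polynomial equations has at most as many isolated solutions in $(\mathbb C\setminus\{0\})^N$ as the mixed volume of its Newton polytopes [4]. The mixed volume is monotone, is Minkowski additive in each argument, and equals $1$ on $N$ unit simplices. It vanishes if four of its arguments lie in one subspace of dimension three.

The next lemma is a version, allowing for errors, of the usual count of the teeth of an iterated tent map; compare Telgarsky [19].

LEMMA 2. *Let $a_0<a_1<\cdots<a_l$, and let $\sigma_1,\dots,\sigma_m$ be continuous functions along a polygon. Suppose that*

(i) *$\sigma_1$ takes a value $\le a_0$ and a value $\ge a_l$;*

(ii) *for $j<m$, the equality $\sigma_j=a_i$ implies $\sigma_{j+1}\le a_0$ when $i$ has one parity, and $\sigma_{j+1}\ge a_l$ when $i$ has the other;*

(iii) *$\sigma_m$ is a quotient of affine functions, with positive denominator.*

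*Then the polygon has at least $l^{m-1}$ segments.*

*Proof.* Call a subarc a *passage* of $\sigma$ if $\sigma$ equals $a_0$ at one end, equals $a_l$ at the other, and lies strictly between these values elsewhere. Distinct passages have disjoint interiors. By (i), $\sigma_1$ has a passage. A passage of $\sigma_j$ contains points at which $\sigma_j=a_0,\dots,a_l$, in this order or its reverse. By (ii), it contains $l$ passages of $\sigma_{j+1}$. So $\sigma_m$ has at least $l^{m-1}$ passages.

In each of them choose a point where $\sigma_m=(a_0+a_l)/2$. If two chosen points were on the same segment, (iii) would make $\sigma_m$ constant between them. This is impossible, since an end of a passage lies between them. ■

In the horizontal problem we put

$$u=x_1+\cdots+x_k-x_0 .$$

Suppose that the factors are nonnegative and the products vanish. Then $u_j$ determines coordinate $j$ of every $x_i$. Indeed, $x_{0j}=(-u_j)^+$, and $u_j^+$ fills $x_{1j},x_{2j},\dots$ in turn up to their bounds, the variable $x_{kj}$ having no bound.

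LEMMA 3. *Suppose that in coordinate $j$ the factors are nonnegative and the products are at most $\eta^2$, where $0<2\eta<\min_i d_{ij}$. Then $x_{0j},\dots,x_{kj}$ can be changed by a total of at most $k\eta$ so that these factors stay nonnegative and these products vanish. Moreover, $x_{2j}\le u_j^++\eta$.*

*Proof.* Drop the index $j$. If $1\le i<k$ and $x_i\le\eta$, then $d_i-x_i>\eta$, so $x_{i+1}\le\eta$. Hence there is $l\in\{0,\dots,k\}$ with $x_i>\eta$ for $1\le i\le l$ and $x_i\le\eta$ for $i>l$. If $l\ge1$, then also $x_0\le\eta$ and $d_i-x_i\le\eta$ for $1\le i<l$. Keep $x_l$ and move each other variable to the bound just indicated. Finally, $x_2\le\eta$ if $l=0$, and $x_2\le u+x_0\le u+\eta$ otherwise. ■

## 3. THE CENTRAL PATH AND AN UPPER BOUND

We first check that there is a path to follow.

THEOREM 4. *Let $0<\nu\in R^n$.*

(a) *Suppose that a horizontal problem has the column $\mathscr W$-property and that*

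$$4\nu\le d_i*d_{i+1}\qquad(1\le i\le k-2). \tag{3}$$

*Then the system $r=0$, $p_1=\cdots=p_k=\nu$ has exactly one interior solution.*

(b) *If a vertical problem has the row $\mathscr W$-property, then the system $r=0$, $p=\nu$ has exactly one interior solution.*

*In both cases the Jacobian of the system is nonsingular at that solution.*

*Proof.* (a): Consider one coordinate and drop its index. The product equations read

$$x_0=\nu/x_1,\qquad x_{i+1}=\nu/(d_i-x_i).$$

The value $x_1=d_1/2$ gives positive factors, since (3) yields $x_i\le d_i/2$ for $1\le i<k$ by induction. The variables $x_2,\dots,x_k$ increase with $x_1$. So the values of $x_1$ that give positive factors form an open interval with left end $0$. At that end $x_0\to\infty$. At the right end some $x_i$ tends to $d_i$, so $x_{i+1}\to\infty$.

Thus $u$ is a smooth parameter on this curve, and it ranges over all of $R$. The derivatives of $-x_0,x_1,\dots,x_k$ with respect to $u$ are positive and have sum $1$. Taking all coordinates together, $r$ becomes a function of $u\in R^n$ with Jacobian $\sum C_i\Theta_i$. By items 3 and 4 of Section 2, it has exactly one zero. A null vector of the Jacobian of the full system is tangent to the $n$ curves and satisfies $\sum C_i\Theta_i\,\Delta u=0$, so it is zero.

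(b): For $v\in R^{k+1}$, let $\varphi_j(v)$ be the unique number below $\min_i v_i$ with $\prod_i(v_i-\varphi_j)=\nu_j$. The partial derivatives of $\varphi_j$ are positive and have sum $1$. The interior solutions correspond to the zeros of the map with components

$$\varphi_j\big((M_0x+b_0)_j,\dots,(M_kx+b_k)_j\big).$$

Its Jacobian has the form $\sum\Theta_iM_i$, and we conclude as in (a). ■

Let $X(\mu)$ be the solution for $\nu=\mu e$. It depends smoothly on $\mu$. The proof below bounds its variation by counting roots, as Dedieu, Malajovich, and Shub [5] did for the curvature of the central path in linear programming.

THEOREM 5. *Consider a horizontal (vertical) problem with the column (row) $\mathscr W$-property and rational data of length at most $L$. Let $2^{-L}\le\mu_1<\mu_0\le2^L$, and in the horizontal case let $\nu=\mu_0e$ satisfy* (3). *Then $X(\mu_0)$ and $X(\mu_1)$ are joined by a polygon in $\mathscr N(2)$, with $r=0$ throughout, that has at most $(k+1)^nL^{O(1)}$ segments.*

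*Proof.* We first bound the factors for $\mu_1\le\mu\le\mu_0$. In the horizontal case, let $u^0$ be the parameter of the point with $x_1=d_1/2$ on the curves used in Theorem 4. The entries of that point are at most $2^{L^{O(1)}}$. Integrating the Jacobian shows that the parameter $u$ of $X(\mu)$ satisfies

$$\Big(\sum C_i\Theta_i\Big)(u-u^0)=-r(u^0),$$

with $\Theta_i$ as in item 3. Since $x_{ij}$ is $1$-Lipschitz in $u_j$, all factors at $X(\mu)$ are at most $2^{L^{O(1)}}$. In the vertical case, argue in the same way from $x=0$, using $|\varphi_j(v)-\min_i v_i|\le\mu^{1/(k+1)}$. Every factor occurs in a product equal to $\mu$. Hence all factors lie in $[1/H,H]$, where $\log H=L^{O(1)}$.

Let $f$ be a factor and $a$ a regular value of $f(X(\mu))$. We claim that $a$ is attained at most

$$\beta=nk^2(k+1)^n$$

times. Each occurrence is a nonsingular solution of the square system in $(X,\mu)$ formed by the central path equations and $f=a$. In the vertical case, Bézout's theorem allows at most $(k+1)^n$ such solutions.

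In the horizontal case we use item 5. Let $e_{ij}$ and $e_\mu$ be the exponent vectors of $x_{ij}$ and $\mu$. The Newton polytopes of the $n+1$ affine equations lie in the unit simplex. That of $p_{ij}=\mu$ lies in $S_{ij}+T_{ij}$, where

$$S_{ij}=\operatorname{conv}\{0,e_{i-1,j}\},\qquad T_{ij}=\operatorname{conv}\{0,e_{ij},e_\mu\}.$$

Expanding the mixed volume gives one term, of value at most $1$, for each choice of $n$ words of length $k$ in the letters $S,T$. An occurrence of $TS$ selects $T_{ij}$ and $S_{i+1,j}$, both in the span of $e_{ij}$ and $e_\mu$. Two occurrences, in the same word or in different words, put four polytopes in a space of dimension three, and the term vanishes. There are $k+1$ words with no occurrence and $\binom{k+1}3$ with exactly one. So the number of solutions is at most

$$(k+1)^n+n\binom{k+1}3(k+1)^{n-1}\le\beta .$$

Almost every value is regular. Integrating the number of preimages, we see that $\log f$ has total variation at most $2\beta\log H$. There are at most $2kn$ factors. We can therefore cut the path into $O(kn\beta\log H)$ arcs, on each of which the variations of their logarithms add up to at most $\frac12\log2$.

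Replace each arc by its chord. On a chord, $r=0$ and every factor lies between its end values. So every product is within a factor $\sqrt2$ of the initial value of $\mu$, and the chord lies in $\mathscr N(2)$. ■

## 4. THE HORIZONTAL PROBLEM

THEOREM 6. *For $n\ge3$ and $k\ge2$, there are a horizontal problem and numbers $\mu_0>\mu_1>0$, all short, such that*

(a) *$C_0=I$, and every $C_i$ is symmetric and $\varepsilon$-close to $I$;*

(b) *$\nu=\mu_0e$ satisfies* (3), *so that $X(\mu)$ exists for $0<\mu\le\mu_0$;*

(c) *every polygon in $\mathscr N(\Gamma)$ from a point with $g\ge\mu_0$ to a point with $g\le\mu_1$ has at least $(k+1)^{n-2}$ segments.*

*Proof.* Put

$$c=k+3,\qquad \theta=\varepsilon c^{-n-3},\qquad \delta_j=\theta^{j-1},$$

$$\mu_0=\theta^{2n}/\Gamma,\qquad h=\varepsilon\mu_0/\Gamma,\qquad \mu_1=(\theta h)^2 .$$

Let $E_{jl}=2(-c\theta)^{|j-l|}$ for distinct $j,l<n$, and let the other entries of $E$ be zero. Define

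$$C_i=I+E\quad(i\text{ odd}),\qquad C_2=I-\varepsilon(e_1e_n^T+e_ne_1^T),\qquad C_i=I\quad\text{otherwise},$$

where $e_1,e_n$ are unit vectors. Let $\alpha_1=0$ and $\alpha_{j+1}=-c\alpha_j-2$. For $j<n$ set $q_j=-\delta_j\alpha_j$ and $d_{ij}=\delta_j$. In the last coordinate set

$$q_n=0,\qquad d_{1n}=h,\qquad d_{in}=4\Gamma/\varepsilon\quad(2\le i<k).$$

These data are short, and (a) and (b) hold by inspection.

To prove (c), consider first any point of $\mathscr N(\Gamma)$ with $g\le\mu_0$. For every $j\le n$, both $\sqrt g$ and $\|r\|_\infty$ are at most $\theta\delta_j$. Introduce the affine functions

$$\xi=\varepsilon x_{2n},\qquad t_j=\frac{u_j}{\delta_j},\qquad v_j=\frac1{\delta_j}\sum_{i\text{ odd}}x_{ij}\qquad(j<n),$$

$$\tau_1=0,\qquad \tau_{j+1}=c(2v_j-\tau_j)-2\qquad(j<n).$$

By induction, $\tau_j=\alpha_j-2\sum_{l<j}(-c)^{j-l}v_l$. The definition of $r$ therefore gives

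$$t_1=\xi+f_1,\qquad t_j=\tau_j+f_j\quad(2\le j<n),\qquad u_n=\varepsilon x_{21}+r_n, \tag{4}$$

where

$$f_j=\frac{r_j}{\delta_j}-2\sum_{j<l<n}(-c\theta^2)^{l-j}v_l .$$

Let $\bar v=\max_jv_j$ and $\Delta=2c\theta(1+\bar v)$. Then $|f_j|\le\theta(1+\bar v)$, and so

$$|f_j|+2k\theta\le\Delta. \tag{5}$$

Let $Y$ be the continuous function that vanishes on $(-\infty,0]$ and has slopes $1,0,1,0,\dots$ on the intervals $[0,1],\dots,[k-2,k-1],[k-1,\infty)$. Put $Z(t)=2Y(t)-t$. Both functions are $1$-Lipschitz and vanish at $0$. At an integer $i$ with $-1\le i\le k$, the value $Z(i)$ is $0$ for even $i$ and $1$ for odd $i$.

If the products in coordinate $j<n$ vanished, we would have $v_j=Y(t_j)$. So Lemma 3 gives $|v_j-Y(t_j)|\le2k\theta$. By (4) and (5),

$$|v_1-Y(\xi)|\le\Delta,\qquad |v_j-Y(\tau_j)|\le\Delta\quad(2\le j<n), \tag{6}$$

and consequently

$$|\tau_{j+1}-cZ(\tau_j)+2|\le2c\Delta\qquad(2\le j<n). \tag{7}$$

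Next we bound $\Delta$. We have $\tau_2=2cv_1-2$ and $|\tau_{j+1}|\le c|\tau_j|+2+2c\Delta$ for $j\ge2$. Hence

$$|\tau_j|\le c^{j-2}\Big(2+2cv_1+\frac{2+2c\Delta}{c-1}\Big)\le2c^{j-1}(1+v_1+\Delta).$$

By (6), $v_j\le|\tau_j|+\Delta$ for $2\le j<n$. Since $c\ge5$, it follows that $1+\bar v\le c^{n-1}(1+v_1+\Delta)$. Thus $\Delta\le2c^{-3}(1+v_1+\Delta)$, which yields

$$\Delta\le\frac{1+v_1}{8c}. \tag{8}$$

Suppose that $g=\mu_0$. Then $hx_{2n}\ge p_{2n}\ge\mu_0/\Gamma$, so $\xi\ge1$. By (6) and (8), $v_1\ge1-(1+v_1)/40$. Hence $v_1>1/2$ and $\tau_2>k$.

Suppose instead that $g\le\mu_1$. Now Lemma 3 applies in coordinate $n$ as well, with $\eta=\theta h$. Its last assertion and (4) give

$$x_{2n}\le\varepsilon x_{21}+2\theta,\qquad x_{21}\le\xi+|f_1|+\theta .$$

As $\varepsilon\le1/12$, these imply $\xi\le|f_1|+\theta\le\Delta$. By (6) and (8), $v_1\le2\Delta\le(1+v_1)/(4c)$. Hence $v_1<1/(2c)$ and $\tau_2<-1$.

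Now take a polygon as in (c), and discard the part before its last point with $g=\mu_0$. What remains has $g\le\mu_0$. It contains a subarc on which $\tau_2$ runs from $k$ to $-1$ without leaving $[-1,k]$. On that subarc $v_1<1$, so the right side of (7) is at most $1/2$.

Let $2\le j<n$, and suppose that $\tau_j$ is an integer in $[-1,k]$ at a point of the subarc. By (7), $\tau_{j+1}\le-1$ if this integer is even, and $\tau_{j+1}\ge c-3=k$ if it is odd. Lemma 2, applied to $\tau_2,\dots,\tau_n$ and the numbers $-1,0,\dots,k$, gives (c). ■

Taking $\Gamma=2$ and $\varepsilon=1/(4n)$, we obtain the following.

COROLLARY 7. *Fix $k\ge2$. For horizontal problems, the base $k+1$ in Theorem 5 cannot be replaced by any smaller number. This remains true when all matrices are symmetric with eigenvalues in $[3/4,5/4]$.*

REMARK 8. Let $k=2$, and replace the two entries $-\varepsilon$ of $C_2$ by zero. The problem becomes the optimality system of

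$$\min\ \tfrac12x^T(I+E)x+q^Tx\quad\text{subject to}\quad0\le x\le d_1,$$

and (1) defines the usual central path of this program. A short-step method then reduces $g$ from $\mu_0$ to $\mu_1$ in $O(\sqrt n\log(\mu_0/\mu_1))$ steps [15]. With the two entries restored, $3^{n-2}$ steps are needed.

## 5. THE VERTICAL PROBLEM

Both examples of this section use the following construction. Put $\rho=\varepsilon/10$. Let $\ell$ and $h$ be affine functions of $x\in R^n$ whose linear parts have coefficients in $[-1,1]$. Choose $m$ coordinates, numbered here $1,\dots,m$. The *chain* with data $(\ell,h)$ on these coordinates is defined by

$$\sigma_1=\frac{\ell}{h},\qquad s_j=\rho^jh\sigma_j,\qquad \sigma_{j+1}=2-\frac{4(2x_j-s_j)}{\rho^jh}\qquad(1\le j\le m).$$

Each $h\sigma_j$ is affine. We have $s_1=\rho\ell$ and $s_{j+1}=2\rho^{j+1}h-4\rho(2x_j-s_j)$. By induction, the linear part of $s_j$ has coefficients of absolute value at most $10\rho=\varepsilon$.

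If $h$ is a positive constant and $\ell(0)=-2h$, then at $x=0$ we have $\sigma_1=-2$ and $\sigma_{j+1}=2+4\sigma_j$. In that case $-4^j\le\sigma_j(0)\le-2$, and hence

$$-h\le s_j(0)\le0. \tag{9}$$

Whenever $s_j$ is defined, we write

$$w_j=x_j-s_j,\qquad \eta_j=\min(x_j,w_j)=x_j-s_j^+ .$$

Then $2x_j-s_j=|s_j|+2\eta_j$. So if $h>0$ and

$$|\eta_j|\le\rho^mh/16\qquad(1\le j\le m), \tag{10}$$

then

$$\big|\,\sigma_{j+1}-(2-4|\sigma_j|)\,\big|\le\tfrac12\qquad(1\le j\le m). \tag{11}$$

On any subarc where $h>0$ and (10) holds, conditions (ii) and (iii) of Lemma 2 are therefore satisfied with the numbers $-1,0,1$.

### 5.1. *Equal Weights*

THEOREM 9. *For $n\ge2$ and $k\ge2$, there are a vertical problem and a number $\mu_1>0$, both short, with the following properties. All $M_i$ are $\varepsilon$-close to $I$. Every polygon in $\mathscr N(\Gamma)$ from a point with $g\ge1$ to a point with $g\le\mu_1$ has at least $2^{n-1}$ segments.*

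*Proof.* Put $m=n-1$ and

$$\lambda=\frac{\rho^{2m}}{8^{k+4}\Gamma^2},\qquad \zeta=\frac{\rho^m\lambda}{32},\qquad \mu_0=\Gamma(4\lambda)^{k+1},\qquad \mu_1=(\lambda/2)^{k+1}.$$

Since $k\ge2$, we have $2^k\Gamma\mu_0\le\zeta^2$. Place the chain with data $(x_n-2\lambda,\ \lambda)$ on the first $m$ coordinates, and let $s_n=0$. Define the problem by

$$M_0x+b_0=x,\qquad M_1x+b_1=w,\qquad M_ix+b_i=x+(1,\dots,1,0)^T\quad(i\ge2).$$

As before, we may keep only the part of the polygon that starts at its last point with $g=\mu_0$. On this part $g\le\mu_0$ and $\|r\|_\infty\le\zeta$. For $j\le m$ and $i\ge2$ we have $y_{ij}\ge y_{0j}+1-2\zeta\ge1/2$. Therefore $y_{0j}y_{1j}\le2^{k-1}\mu_0\le\zeta^2$. This gives $|\eta_j|\le2\zeta$, which is (10).

All $y_{in}$ are within $\zeta$ of $x_n$, and so is their geometric mean $p_n^{1/(k+1)}$. At the first point $p_n\ge\mu_0/\Gamma$, so $x_n\ge3\lambda$ and $\sigma_1\ge1$. At the last point $p_n\le\mu_1$, so $x_n\le\lambda$ and $\sigma_1\le-1$. Apply Lemma 2 to $\sigma_1,\dots,\sigma_{m+1}$. ■

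By (9), the entries of all $b_i$ lie in $[0,1]$. So the infeasible point $x=0$, $y_0=\cdots=y_k=e$ belongs to $\mathscr N(\Gamma)$, and the theorem covers polygons that start there.

### 5.2. *Arbitrary Weights*

The preceding example depends on one coordinate lagging behind the others, and a small weight on that coordinate removes the lag. In the next example no weights help. It contains two chains, and weights that let a polygon avoid the oscillations of the first force it through those of the second.

THEOREM 10. *For odd $n\ge3$ and $k\ge2$, there are a vertical problem and a number $\lambda>0$, both short, with the following properties. All $M_i$ are $\varepsilon$-close to $I$, and the solution is $x=0$. For every $\omega>0$, every polygon in $\mathscr N_\omega(\Gamma)$ from a point with $\|x\|_1\ge1$ to a point with $\|x\|_1\le\lambda$ has at least $2^{(n-3)/2}$ segments.*

*Proof.* Write $n=2m+1$, $A=\{1,\dots,m\}$, $B=\{m+1,\dots,2m\}$, and $R=e^Tx$. Put

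$$\kappa=\frac{\rho^{m+1}}{32},\qquad G=\Big(\frac{2^{k+2}\Gamma}{\kappa^3}\Big)^2,\qquad \gamma=\frac1{5G},\qquad \lambda=\gamma^5 .$$

Place on $A$ the chain with data $(R-2\lambda,\ \lambda)$. Place on $B$ the chain with data $(x_n-\rho R,\ \rho R/2)$; its functions $s_j$ vanish at $x=0$. Let $s_n=\rho(R-2\gamma^3)$. Define

$$M_0x+b_0=x,\qquad M_1x+b_1=w,\qquad M_i=I\quad(i\ge2).$$

Let $b_2$ equal $1$ on $A$, $0$ on $B$, and $\gamma^3$ in coordinate $n$. Let $b_i=e$ for $i\ge3$. All $b_i$ are nonnegative by (9), so $x=0$ is the solution.

Consider a point of $\mathscr N_\omega(\Gamma)$ with $\lambda\le R\le1$. There $x>0$ and $w>0$, and so $R=\|x\|_1$. Call coordinate $j$ *undecided* if $\eta_j\ge\kappa R$. Put

$$U_j(R)=1\quad(j\in A),\qquad U_j(R)=R\quad(j\in B),\qquad U_n(R)=\frac{(R+\gamma^3)^2}{R}.$$

We claim that

$$p_j\le2^{k+1}R^2U_j(R),\qquad\text{and}\qquad p_j\ge\tfrac12\kappa^3R^2U_j(R)\ \text{ if $j$ is undecided}. \tag{12}$$

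For the upper bound, use $x_j\le R$ and $x_j+1\le2$, together with $w_j\le3R$ for $j<n$ and $w_n\le R+\gamma^3$. The lower bound is immediate for $j<n$. For $j=n$ we have $x_n\ge\kappa R$ and $x_n+\gamma^3\ge\kappa(R+\gamma^3)$. Also $w_n\ge\kappa R$, and $w_n\ge-s_n\ge\rho\gamma^3$ when $R\le\gamma^3$. Hence $w_n\ge\kappa(R+\gamma^3)/2$, and (12) follows.

Let $X,X'$ be two such points, with sums $R,R'$. For any $j$ and $l$, the definition of $\mathscr N_\omega(\Gamma)$ gives

$$p_j(X)\,p_l(X')\le\Gamma^2\,p_l(X)\,p_j(X'),$$

in which the weights have cancelled. Combining this with (12), we find that if $j$ is undecided at $X$ and some $l\in A$ is undecided at $X'$, then

$$U_j(R)\le G\,U_j(R'). \tag{13}$$

Suppose now that the polygon has fewer than $2^{m-1}$ segments. Passing to a subarc, we may assume that $R$ runs from $1$ to $\lambda$ without leaving $[\lambda,1]$.

There is a further subarc on which $R$ runs from $3\lambda$ to $\lambda$ within $[\lambda,3\lambda]$. If no coordinate of $A$ were undecided anywhere on it, the chain on $A$ would satisfy (10), and Lemma 2 would give $2^m$ segments. So some coordinate of $A$ is undecided at a point with $\lambda\le R'\le3\lambda$. By (13), this has two consequences.

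(i) No coordinate of $B$ is undecided at a point with $R\ge\gamma^4$, because $GR'\le3G\gamma^5<\gamma^4$.

(ii) Coordinate $n$ is not undecided at a point with $R=1$, because $GU_n(R')\le4G\gamma<1\le U_n(1)$.

Let $P$ be the part of the polygon from its beginning to its first point with $R=\gamma^4$. From now on, $\sigma_1,\dots,\sigma_{m+1}$ refer to the chain on $B$, so that

$$\sigma_1=\frac{2x_n}{\rho R}-2 .$$

By (i), this chain satisfies (10) on $P$. At the beginning of $P$ we have $x_n=\rho-2\rho\gamma^3+\eta_n$, with $0<\eta_n<\kappa$ by (ii). So $|\sigma_1|\le1/8$ there, and (11) gives $\sigma_2\ge1$.

We show that $|\sigma_1|\ge1$ somewhere on $P$. At the end of $P$ we have $s_n<0$, so $x_n=\eta_n$. If $n$ is not undecided there, then $x_n<\kappa R$ and $\sigma_1\le-1$.

If $n$ is undecided there, take a point of $P$ with $R=\gamma^3$. Since

$$U_n(\gamma^4)\ge\gamma^2>4G\gamma^3=G\,U_n(\gamma^3),$$

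(13) shows that no coordinate of $A$ is undecided at this point. By (i), neither is any coordinate of $B$. As $s_j(0)\le0$, we get

$$x_j=s_j^++\eta_j\le(\varepsilon+\kappa)R\le\frac{R}{2n}\qquad(j<n).$$

Hence $x_n\ge R/2$ and $\sigma_1\ge1$.

In both cases (11) gives a point of $P$ with $\sigma_2\le-1$. Lemma 2, applied to $\sigma_2,\dots,\sigma_{m+1}$, shows that $P$ has at least $2^{m-1}$ segments. This is a contradiction. ■

REMARK 11. Every interior point $X^0$ with $r=0$ lies on a weighted central path $p=\mu\omega$, namely the one with $\omega=p(X^0)$. So Theorem 10 applies to the path through every such starting point with $\|x\|_1\ge1$. It also applies after any positive rescaling of the $(k+1)n$ affine functions, since this only changes $\omega$. On the other hand, the problem is just the monotone LCP$(M_1,b_1)$ with redundant terms added to the minimum. The difficulty comes entirely from the product in (2).

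## 6. RESCALING THE HORIZONTAL PROBLEM

The bounds $d_{1j}$ in Theorem 6 are of very different sizes, and one might hope to remove the difficulty by a change of units. Multiplying coordinate $j$ of all $x_i$ and $d_i$ by $a_j>0$ multiplies the products in that coordinate by $a_j^2$. The following result covers all such changes, including the normalization $d_1=e$. In this section $R=e^T(x_1+\cdots+x_k)$.

THEOREM 12. *For even $n\ge2$ and $k\ge2$, there are a horizontal problem and a number $\lambda>0$, both short, with the following properties. All $C_i$ are $\varepsilon$-close to $I$, and the solution is $X=0$. For every $\omega>0$, every polygon in $\mathscr N_\omega(\Gamma)$ from a point with $R\ge2$ to a point with $R\le\lambda$ has at least $2^{n/2-1}$ segments.*

*Proof.* Write $n=2m$ and $z=x_2+\cdots+x_k$. Put

$$\rho=\frac{\varepsilon}{10},\qquad \kappa=\frac{\rho^m}{10k},\qquad \lambda=\frac{\kappa^4}{32\Gamma^2}.$$

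Split the coordinates into two groups of size $m$. Let $h=1$ for the first group and $h=\lambda$ for the second. Within each group, number the coordinates $j=1,\dots,m$, and set $d_{1j}=\rho^jh$ and $d_{ij}=8$ for $2\le i<k$. Define

$$t_1=\frac Rh,\qquad t_{j+1}=\frac{5(x_{1j}-z_j)}{d_{1j}}-\frac Rh\qquad(1\le j\le m).$$

The linear equations of the problem are $u_j=d_{1j}t_j$ for $1\le j\le m$. Their right sides are linear in $x_1,\dots,x_k$, with coefficients of absolute value at most $6\rho$. Thus $C_0=I$, $q=0$, and all $C_i$ are $\varepsilon$-close to $I$. Also $x_{0j}\le2R$ on $\mathscr N_\omega(\Gamma)$.

For either group, take a subarc on which $R/h$ runs from $2$ to $1$ within $[1,2]$. Suppose that all products of this group are at most $(\kappa h)^2$ on the subarc. Let $V(t)=\min(t^+,2-t)$. If the products vanished, we would have $(x_{1j}-z_j)/d_{1j}=V(t_j)$. By Lemma 3, the two sides differ by at most $2k\kappa h/d_{1j}\le1/5$. Hence

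$$|t_{j+1}-5V(t_j)+R/h|\le1 .$$

It follows that $t_2\le0$ at the beginning of the subarc and $t_2\ge2$ at its end. Moreover, $t_j\in\{0,2\}$ implies $t_{j+1}\le0$, and $t_j=1$ implies $t_{j+1}\ge2$. Lemma 2, applied to $t_2,\dots,t_{m+1}$ and the numbers $0,1,2$, gives $2^{m-1}$ segments.

A polygon with fewer segments must therefore contain two points $X$ and $X'$ as follows. At $X$ we have $R\le2$, and some product in a coordinate $a$ of the first group exceeds $\kappa^2$. At $X'$ we have $R\le2\lambda$, and some product in a coordinate $b$ of the second group exceeds $\kappa^2\lambda^2$. But

$$p_{1b}(X)\le4d_{1b}\le4\lambda,\qquad p_{1a}(X')\le8\lambda^2 .$$

Since both points lie in $\mathscr N_\omega(\Gamma)$,

$$\frac{\kappa^2}{\omega_a}<\frac{4\Gamma\lambda}{\omega_b},\qquad \frac{\kappa^2\lambda^2}{\omega_b}<\frac{8\Gamma\lambda^2}{\omega_a}.$$

Multiplying gives $\kappa^4<32\Gamma^2\lambda$, contrary to the choice of $\lambda$. ■

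REMARK 13. Every weighted central path $p_1=\cdots=p_k=\mu\omega$ of this problem covers the range of $R$ in the theorem. By Theorem 4, it exists for $0<\mu\le\min_j2d_{1j}/\omega_j$. At the largest such $\mu$, some $j$ has $x_{2j}\ge\mu\omega_j/d_{1j}=2$. As $\mu\to0$ the path stays bounded, as in the proof of Theorem 5, so it tends to the unique solution $X=0$.

REMARK 14. The lower bounds concern methods that stay in the sets of Definition 1. They do not cover methods that keep changing their weights, or that allow $\|r\|_\infty>\Gamma g$. Theorem 12 allows one weight for each coordinate, not an independent weight for each of the $kn$ products. For the vertical problem, Theorems 5 and 9 place the base of the worst case between $2$ and $k+1$, and we have not determined it.
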